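# A CACHE FIRST, A RELAY LAST: POLYNOMIALLY MANY EXAMPLES TO BUILD A CACHE, DOUBLY EXPONENTIALLY MANY TO OUTGROW IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a query cannot see the token it must report, which path does training choose to carry it? A recent experiment looked for a relay, with the token handed from each position to the next. It found a cache, held in the few positions that see the source and are seen by the query. We ask whether the relay was absent or only late. We extend that study's product-of-gains model to the whole attention graph, with a learned gain and a learned softmax at every position. In this model the relay is late. If each position sees its predecessor and depth is unlimited, gradient flow from every initialization with positive gains ends on the route that visits every position. Yet from a small initialization with window $W$, a cache answers within $O(W^3)$ examples and keeps most of the answer logit for $\exp(\exp(\Theta(W^2)))$ examples. We prove both bounds on this lifetime, and the lower bound also holds at limited depth. The cache owes its life to learned attention: with attention frozen, it is overtaken before the model can answer. The limit and the lifetime both follow from a floor on the attention that an unused key receives.

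## 1 INTRODUCTION

Anonymous (2027) train a decoder to report a verb that lies outside the query's attention window. Their interventions place the verb in the *bridge positions*, which see the source and are read by the query. The positions after the bridge carry none of the answer. The authors had expected a *relay* and call what they found a *cache*. Their theory explains how many examples build it, but takes the cache as one of two given routes. It cannot say why this path was selected from all the paths in the mask, or whether the selection is final.

We study both questions in a model that keeps every path. As in their two-route model, a route contributes a product of gains and attention weights to the answer logit. Here every position has its own gain and its own softmax, so the cache competes with all relays.

The answer turns on a difference between two kinds of competitor. As attention concentrates on a route, the attention left for an unused key falls like $1/t$, on a clock $t$ defined in Section 3. A competitor that *bypasses* a position of the route also forgoes that position's gain, of order $\sqrt t$. Its total training signal is then finite, and it starves. A competitor that *inserts* a position into the route forgoes no gain. Its signal sums like the harmonic series, so it eventually grows.

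**Contributions.**

1. **Where training ends.** On a class of masks that includes causal and sliding-window masks, every edge that can be subdivided loses its share of the answer. On the blocked mask of Anonymous (2027), only the full relay remains (Theorem 4.1). Conversely, on any graph, a route that cannot be subdivided attracts an open set of initializations (Proposition 4.2).
2. **How long the cache lasts.** We bound the share of the answer that leaves the bridge at every example count. The cache's lifetime is doubly exponential in $W^2$ (Theorem 5.1).
3. **Why there is a cache at all.** Being the shortest route is not enough. With attention frozen, the cache loses its majority while the logit is $O(1/W)$ (Proposition 5.2).

## 2 RELATED WORK

**One softmax.** Anonymous (2027) show that, as long as the cache stays small, a learned attention share bounds the signal it receives from clean examples. Proposition 4.2 carries that idea to graphs, and Theorem 4.1 identifies the competitors for which it fails. The closest dynamical result is that of Varre et al. (2026). They train one softmax jointly with its values, starting from uniform attention, and prove that the initially leading key stays ahead and takes all the attention. Their proof tracks the exponentials of negated logits, as our Lemma 3.3 does. Once softmaxes are composed, the outcome changes: the early leader can hold on for doubly exponential time and still lose. Xu et al. (2026) derive recovery times for a suppressed expert from assumed bounds on its gradient signal. Here the network generates the signal, and we bound it from initialization.

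**Races between paths.** Networks have been analysed as sums over paths by Veit et al. (2016), and by Saxe et al. (2022), whose gates are given rather than learned. Zhou et al. (2020) explain why softmax-weighted architecture search favours skip connections. Nacson et al. (2019) show that margin maximization discards the shallowest members of an ensemble when they are unnecessary. Depth alone does not decide our limit, since a short route that cannot be subdivided can beat a longer one.

**Softmax policy gradient.** Each position in our model runs softmax policy gradient over its keys. For fixed rewards, global convergence is known (Agarwal et al., 2021; Mei et al., 2020), as are exponentially long plateaus on constructed instances (Li et al., 2021). Mei et al. (2024) use the fact that such updates keep exploring. Our rewards are unbounded and are themselves trained, and a neglected key improves only through the attention it still receives. Those theorems therefore do not apply, and our proofs use none of them.

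## 3 THE MODEL: GRAPH, ROUTES AND SHARES

### 3.1 THE ATTENTION GRAPH AND ITS ROUTES

**Definition 3.1** (*Routes and skips*). An *attention graph* is a finite directed acyclic graph with a source $0$ and a query $q\ne0$ reachable from it. An edge $k\to p$ means that $p$ sees $k$, and $k$ is then a *key* of $p$. A *route* is a path from $0$ to $q$. Positions on some route are *live*. Other keys are *inert*: they take attention but carry no verb. An edge $k\to p$ between live positions is a *skip* if there is also a longer path from $k$ to $p$.

A position's attention to its own filler token can be represented by one more inert key.

**Assumption 3.2** (*One gain and one softmax per position*). Each live $p\neq0$ has a gain $w_p$, initially positive, and logits $\theta_{pk}$ on its $n_p$ keys. Its attention is $\pi_{pk}=e^{\theta_{pk}}/Z_p$, where $Z_p=\sum_ke^{\theta_{pk}}$. The right verb has logit

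$$\gamma=\sum_{\text{routes }P}\ \prod_{(k\to p)\in P}w_p\,\pi_{pk},$$

and the other $V-1\ge1$ verbs have logit $0$. The parameters $\Theta=(w,\theta)$ follow gradient flow on the cross-entropy at rate $\eta$ per example. With $E$ the example count,

$$\frac{d\Theta}{dE}=\eta\,s(\gamma)\nabla\gamma,\qquad s(\gamma)=\frac{V-1}{V-1+e^\gamma}.$$

On the graph $0\to m\to q$, $\gamma$ is a write times a read, and this is the blocked-example flow of Anonymous (2027). Section 5 also allows a *depth limit* $H$, under which only routes of at most $H$ edges are counted. Elsewhere $H=\infty$.

The *share* $\mu(P)$ of a route is its term in the sum divided by $\gamma$. Write $\mu_p$ and $\mu_{pk}$ for the total share of the routes through $p$ and through $k\to p$. We change the clock by

$$\eta\,dE=\frac{dt}{\gamma\,s(\gamma)},\tag{1}$$

and use primes for derivatives in $t$. Then $\Theta'=\nabla\log\gamma$, that is,

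$$w_p'=\frac{\mu_p}{w_p},\qquad \theta_{pk}'=\mu_{pk}-\mu_p\pi_{pk}=\mu_p\pi_{pk}(z_{pk}-1),\qquad z_{pk}:=\frac{\mu_{pk}}{\mu_p\pi_{pk}}.\tag{2}$$

Gains and $\gamma$ increase and all velocities are bounded, so the solution exists for all $t\ge0$. Since $\gamma s(\gamma)$ is positive and bounded, $t\to\infty$ exactly when $E\to\infty$.

The *credit* of $p$ is $T_p=\int_0^t\mu_p$. Thus $w_p^2=w_p(0)^2+2T_p$ and $T_q=t$. The total variation of each logit of $p$ is at most $T_p$.

When $H=\infty$ there is a recursion. Put $x_0=1$, put $x_k=0$ for inert $k$, and let

$$y_p=\sum_k\pi_{pk}x_k,\qquad x_p=w_py_p.\qquad\text{Then}\quad\gamma=x_q,\quad z_{pk}=x_k/y_p.\tag{3}$$

### 3.2 ATTENTION HAS A FLOOR

The sum $\sum_k\theta_{pk}$ is conserved, and we normalize it to $0$, so that $Z_p\ge1$. Define

$$R_p(t)=\max_ke^{-\theta_{pk}(0)}+\int_0^t\frac{\mu_p}{Z_p}\ \ge 1,\qquad \lambda_p=\frac1{R_pZ_p}.$$

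**Lemma 3.3** (*The floor*). *For every live $p\ne0$ and every key $k$ of $p$, with integrals over $[0,t]$:*

1. $e^{-\theta_{pk}(t)}=e^{-\theta_{pk}(0)}+\int(1-z_{pk})\,dR_p$.
2. $\pi_{pk}\ge\lambda_p$ *and* $-\log R_p\le\theta_{pk}\le(n_p-1)\log R_p$.
3. $\mu_p\lambda_p=(\log R_p)'$ *and* $T_p\le R_p^{\,n_p}$.
4. $\int z_{pk}\,dR_p\le R_p$ *and* $\int z_{pk}\,dR_p/R_p\le1+\log R_p$.

By parts 2 and 3, every key of $p$ receives cumulative attention $\int\pi_{pk}\,dT_p\ge n_p^{-1}\log T_p-O(1)$, however useless it is. By part 4, no key can remain much better than the current mixture. All proofs are in Appendix B.

## 4 WHERE TRAINING ENDS

### 4.1 THE LIMIT IS A RELAY

A graph has *ordered pasts* if, for every live $p\ne q$, the live ancestors of $p$ are totally ordered by reachability. This holds when each live position sees the previous one. It also holds for several such branches that meet only at the query.

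**Theorem 4.1** (*Every skip is abandoned*). *Suppose the graph has ordered pasts. For all positive initial gains and all initial logits, $\mu_{pk}\to0$ for every skip $k\to p$.*

*In particular, suppose one route visits all live positions, in $D$ hops. Then its share tends to $1$, the attention on each of its edges tends to $1$, every gain satisfies $w_p\sim\sqrt{2t}$, and $\gamma\sim(2t)^{D/2}$.*

There is no exceptional set of initializations. Training may start from an arbitrarily strong cache, with attention arbitrarily concentrated on it.

*The idea.* Let $j$ be the last position of a detour from $k$ to $p$. Since $j$ inherits the signal at $k$, it keeps pace with $k$ up to a constant factor even when untrained. If the skip stays in use, the floor gives $j$ unbounded credit. Its gain then diverges, and $p$ comes to prefer it.

Take the mask of Anonymous (2027) with the copy blocked and the verb at position 3. The theorem selects

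$$3\to4\to\cdots\to10\to22\to23\to\cdots\to61,$$

the position-by-position relay that those authors expected.

### 4.2 A ROUTE WITHOUT SKIPS STARVES ITS COMPETITORS

**Proposition 4.2** (*Bounded supply*). *Let $P$ be a route without skips in any attention graph. Fix a bound on the magnitudes of the initial logits and on the initial gains off $P$. If all initial gains on $P$ are large enough, then $\mu(P)\to1$ and $\int_0^\infty(1-\mu(P))\,dt<\infty$.*

On a graph with ordered pasts, the routes that can end with the whole answer are therefore exactly those without skips. These are the routes of the graph's transitive reduction.

For example, clean examples in Anonymous (2027) are described by opening the copy and merging the two occurrences of the verb into one source. That graph has ordered pasts and two routes without skips: the long relay above, and a short relay through the rest of the retrieval copy. Each attracts an open set of initializations.

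## 5 HOW LONG THE CACHE LASTS, AND WHAT KEEPS IT

### 5.1 THE LIFETIME IS DOUBLY EXPONENTIAL

Fix $b\ge1$ and let the window $W$ grow. The query is $q=2W+1-b$. Each position $1\le p\le q$ sees $p-W,\dots,p-1$, and negative positions are inert. Between source and query lie three spans:

$$\text{early }[1,W-b],\qquad\text{bridge }\mathscr M=[W-b+1,W],\qquad\text{late }[W+1,q-1].$$

The $b$ bridge positions are those that see the source and are seen by $q$. All logits start at $0$. The gains start at arbitrary values in $[\tfrac12W^{-2},W^{-2}]$, so the bridge has no head start.

A route is *cached* if all its interior positions lie in $\mathscr M$. For $b=1$ this is the single route $0\to W\to q$. Let $\kappa$ be the total share of cached routes. Its *lifetime* $E_{1/2}$ is the first count at which $\kappa\le\frac12$.

**Theorem 5.1** (*Lifetime of the cache*). *Let $3\le H\le\infty$. There are constants $c,K>0$, depending only on $b$ and $V$, such that for all large $W$:*

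*(i) The logit reaches any fixed level $\gamma^\star$ within $O(W^3/\eta)$ examples. The implied constant also depends on $\gamma^\star$.*

*(ii) At every count $E\ge0$,*

$$1-\kappa\ \le\ K\left(\frac1W+\frac{\log\log(16+\eta E)}{W^2}\right).$$

*(iii) If $H=\infty$ or $b=1$, then*

$$\exp\big(e^{cW^2}\big)\ \le\ \eta E_{1/2}\ \le\ \exp\big(e^{KW^2}\big),$$

*and the logit at that count is $e^{\Theta(W^2)}$.*

*The idea.* Once the cache has formed, an unused key receives attention of about $1/(Wt)$. That key in turn gives about $1/W$ of its own attention to the position that holds the verb. Its gain therefore grows at a rate of about $1/(W^2t)$, and reaches order one when $\log t$ is of order $W^2$. The logit is polynomial in $t$. The second exponential comes from the cross-entropy, which needs about $e^\gamma$ examples to reach logit $\gamma$. The proof must also control the exponentially many routes that avoid the bridge.

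### 5.2 FROZEN ATTENTION LOSES THE CACHE BEFORE IT ANSWERS

**Proposition 5.2** (*Frozen attention*). *In the setting of Section 5.1, let $H\ge b+2$ and train only the gains. Then $\kappa$ falls to $\frac12$ while $\gamma\le K/W$.*

Small initial gains give the shortest routes the lead whether or not attention is learned. Learning it raises the logit at which that lead is lost from $O(1/W)$ to $e^{\Theta(W^2)}$.

## 6 DISCUSSION AND CONCLUSION

In this model the observed cache and the expected relay are two stages of one trajectory. Small gains favour a short route. Attention then withdraws from the other positions, but too slowly to starve one that can be inserted into the route. The relay is the limit, and for a wide window no feasible run reaches it.

**What this says about counts.** Anonymous (2027) explain their count law by the bounded signal that clean data give an unused route. Our results show that such a bound depends on where the route sits in the graph. It holds for a competitor that bypasses a trained gain, and fails for one that subdivides an edge in use.

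**Limitations.** The model has positive scalar gains, separate parameters at each position, one kind of example and plain gradient flow. It omits weight sharing, the residual stream, normalization and weight decay, and we ran no experiments. The full relay needs unlimited depth; a five-layer network is closer to Theorem 5.1 with $H=5$. That theorem is asymptotic in $W$, so it gives no number for a window of 32. It also does not describe how the verb is spread or passed within $\mathscr M$. We have not proved Theorem 4.1 without ordered pasts, or the upper bound on the lifetime when $b>1$ and $H<\infty$.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been machine-checked.

## REFERENCES

Alekh Agarwal, Sham M. Kakade, Jason D. Lee, and Gaurav Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

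Anonymous. A count, not a fraction: Hundreds of examples to build a cache, dozens to trust it. Under review at *ICLR*, 2027.

Gen Li, Yuting Wei, Yuejie Chi, and Yuxin Chen. Softmax policy gradient methods can take exponential time to converge. *arXiv:2102.11270*, 2021.

Jincheng Mei, Chenjun Xiao, Csaba Szepesvári, and Dale Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

Jincheng Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. In *NeurIPS*, 2024.

Mor Shpigel Nacson, Suriya Gunasekar, Jason D. Lee, Nathan Srebro, and Daniel Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. In *ICML*, 2019.

Andrew Saxe, Shagun Sodhani, and Sam Lewallen. The neural race reduction: Dynamics of abstraction in gated networks. In *ICML*, 2022.

Aditya Varre, Mark Rofin, and Nicolas Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. *arXiv:2603.06248*, 2026.

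Andreas Veit, Michael Wilber, and Serge Belongie. Residual networks behave like ensembles of relatively shallow networks. In *NeurIPS*, 2016.

Shengze Xu, Maolin Deng, and Tieyong Zeng. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. *arXiv:2610.39442*, 2026.

Pan Zhou, Caiming Xiong, Richard Socher, and Steven C. H. Hoi. Theory-inspired path-regularized differential network architecture search. In *NeurIPS*, 2020.

## A NOTATION

| plain word | symbol | meaning |
|---|---|---|
| count, clock | $E$, $t$ | related by (1) |
| share | $\mu_p$, $\mu_{pk}$ | fraction of $\gamma$ through a position or an edge |
| credit | $T_p$ | $\int_0^t\mu_p$ |
| relative value of a key | $z_{pk}$ | $\mu_{pk}/(\mu_p\pi_{pk})$ |
| floor | $\lambda_p$ | $1/(R_pZ_p)$ |
| cache's share | $\kappa$ | share of routes whose interior lies in $\mathscr M$ |

Below, $c$ and $K$ are positive constants whose values may change from line to line.

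## B PROOFS

### B.1 PROOF OF LEMMA 3.3

Drop the index $p$. By (2), $(e^{-\theta_k})'=(1-z_k)\mu/Z=(1-z_k)R'$, which is part 1.

Since $z_k\ge0$, part 1 gives $e^{-\theta_k}\le R$. Hence $\pi_k\ge\lambda$ and $\theta_k\ge-\log R$. The logits sum to zero, so $\theta_k\le(n-1)\log R$. This is part 2.

The definition of $\lambda$ gives $\mu\lambda=R'/R$. Part 2 gives $Z\le nR^{n-1}$, so $T=\int Z\,dR\le R^n$. This is part 3.

Let $B=\int z_k\,dR$. Part 1 and $e^{-\theta_k}>0$ give $B\le R$. Integrating by parts, $\int dB/R=B/R+\int BR^{-2}\,dR\le1+\log R$. ■

### B.2 PROOF OF THEOREM 4.1

Let $U$ be the set of live $p\ne0$ with $T_p\to\infty$. If $p\in U$, then $R_p\to\infty$ by Lemma 3.3(3). If $p\notin U$, its gain and logits converge to finite limits. In that case also $\mu_p\to0$: it is integrable, and its derivative is bounded because, by (2), the logarithm of each route's weight has bounded derivative.

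For live $p\ne0,q$, let $p^-$ be its last live ancestor. A path from $p^-$ to $p$ has no interior position, so $p^-$ is a key of $p$. The live ancestors of $p$ are exactly $p^-,(p^-)^-,\dots,0$.

*Step 1: for live $p\ne0,q$, the ratio $y_p/x_{p^-}$ has a limit in $(0,\infty)$.* We use induction in topological order. If the claim holds at $j$, then

$$\frac{x_{j^-}}{x_j}=\frac{x_{j^-}}{w_jy_j}\quad\text{has a finite limit, which is $0$ if }j\in U.\tag{4}$$

Multiplying (4) along the ancestors of $p$ shows that $r_k=\lim x_k/x_{p^-}$ exists and is finite for every key $k$ of $p$. Also $r_{p^-}=1$. If $p\notin U$, its attention weights have positive limits, and the claim follows.

If $p\in U$, let $i$ maximize $r_i$, and take any key $k$ with $r_k<r_i$. Since $y_p$ is at most the largest value of $x$ among the keys, $z_{pi}-z_{pk}=(x_i-x_k)/y_p$ is eventually bounded below by a positive constant. Lemma 3.3(1) gives

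$$e^{-\theta_{pk}}\ge e^{-\theta_{pk}}-e^{-\theta_{pi}}=\text{const}+\int(z_{pi}-z_{pk})\,dR_p\to\infty.$$

As $Z_p\ge1$, we get $\pi_{pk}\to0$. Hence $y_p/x_{p^-}\to r_i\ge1$.

*Step 2: skips lose their share.* Let $k\to p$ be a skip. If $p\notin U$, then $\mu_{pk}\le\mu_p\to0$, so assume $p\in U$. Let $j$ be the position just before $p$ on a longer path from $k$. Then $j\ne0,q$, and $k$ is an ancestor of $j$. By (4), the ratio $z_{pk}/z_{pj}=x_k/x_j$ is bounded, and it tends to $0$ if $j\in U$. We claim that

$$\int_0^tz_{pk}\,dR_p=o(R_p).\tag{5}$$

If $j\in U$, this follows from Lemma 3.3(4) applied to the key $j$. If $j\notin U$, the floor gives

$$\int_0^\infty z_{pj}\frac{dR_p}{R_p}=\int_0^\infty z_{pj}\mu_p\lambda_p\,dt\le\int_0^\infty\mu_{pj}\,dt\le T_j(\infty)<\infty.$$

Now $R_p(t)^{-1}\int_{t_0}^tz_{pj}\,dR_p$ is at most the tail of this convergent integral beyond $t_0$. Letting $t\to\infty$ and then $t_0\to\infty$ gives $\int_0^tz_{pj}\,dR_p=o(R_p)$, and (5) follows.

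By (5) and Lemma 3.3(1), $e^{-\theta_{pk}}\sim R_p$. So $\pi_{pk}\sim\lambda_p\le\pi_{pj}$, and

$$\mu_{pk}\le(1+o(1))\,\frac{x_k}{x_j}\,\mu_{pj}.$$

If $j\in U$, the ratio tends to $0$. If $j\notin U$, the ratio is bounded and $\mu_{pj}\le\mu_j\to0$.

*Step 3: the full relay.* If one route visits all live positions, every other route contains a skip, so the share of this route tends to $1$. Thus $T_p\sim t$ and $w_p\sim\sqrt{2t}$ for every $p$. The ancestors of $q$ are now totally ordered too, so Step 1 also applies at $q$. By (4), $r_k=0$ for every key $k\ne p^-$. Hence $\pi_{pp^-}\to1$ and $\gamma\sim(2t)^{D/2}$. ■

### B.3 PROOF OF PROPOSITION 4.2

Let the initial gains on $P$ be at least $A\ge2$. Constants here depend only on the graph and the fixed bound. Work on the maximal initial interval on which two conditions hold: $T_j<1$ for each live $j$ off $P$, and the attention on each edge of $P$ exceeds half its initial value.

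Let $k\to p$ be an edge of $P$, and let $j\ne k$ be a live key of $p$. No path from $0$ to $j$ contains $k$, since $k\to p$ is not a skip. In particular $k\neq0$. By acyclicity, no such path contains a later position of $P$ either.

Let $\Pi$ be the product of the gains on $P$ before $k$. Gains on $P$ exceed $1$ and gains off $P$ are bounded, so $x_j\le K\Pi$. Also $y_p\ge c\,w_k\Pi$. Therefore

$$z_{pj}\le K/w_k\le K/A.$$

Inert keys have $z_{pj}=0$. For large $A$, every logit of $p$ other than $\theta_{pk}$ decreases, so $\pi_{pk}$ does not decrease.

Every route other than $P$ contains such an edge $j\to p$, as one sees by tracing it back from $q$. Hence $1-\mu(P)\le\sum\mu_{pj}\le K/A\le\frac12$. So all gains on $P$ are at least $\sqrt{A^2+t}$, and $z_{pj}\le K(A^2+t)^{-1/2}$.

Put $B(t)=\int_0^t\mu_p\pi_{pj}$. Since $z_{pj}\le\frac12$, we have $B'\le-2\theta_{pj}'$. Lemma 3.3(2) and $R_p\le R_p(0)+t$ give $B\le K\log(2+t)$. Integration by parts now gives

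$$\int\mu_{pj}\,dt\le K\int\frac{dB}{\sqrt{A^2+t}}\le\frac{K\log A}{A}.$$

Thus $\int(1-\mu(P))\,dt\le K\log A/A$, which bounds every credit off $P$ by $\frac12$ when $A$ is large. Neither condition can fail, so the interval is $[0,\infty)$. Finally, $1-\mu(P)\le K(A^2+t)^{-1/2}\to0$. ■

### B.4 PROOF OF THEOREM 5.1: THE CACHE FORMS AND LASTS

Call the early, late and inert positions *outer*. Let $h(t)$ be the largest gain of an early or late position. Put

$$y=\frac\gamma{w_q},\qquad g=\frac{\lambda_q}{Wy},\qquad I=\int_0^tg,\qquad\Lambda=1+\frac{\log(2+t)}W,$$

$$u=\sum_{m\in\mathscr M}\left(\frac{\lambda_m\mu_{m0}}{\pi_{m0}}+\frac{\lambda_q\mu_{qm}}{\pi_{qm}}\right).$$

The floor gives $u\le2$ and $\lambda_q\le1/W$.

Let $t_1=e^{\delta W^2}$, with $\delta\in(0,1]$ to be chosen. The constants in Steps 1–4 do not depend on $\delta$. We work on the maximal initial subinterval of $[0,t_1]$ on which:

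- (a) $h\le\frac14$;
- (b) $\pi_{pj}\le2\lambda_p$ for every $p\in\mathscr M\cup\{q\}$ and every outer key $j$ of $p$;
- (c) $\kappa\ge\frac12$.

At $t=0$, (a) and (b) hold strictly, since $\pi_{pj}=\lambda_p=1/W$. Step 1 uses only (a) and (b), and it will verify (c) at $t=0$.

*Step 1: routes that leave the bridge.* The logits of an early or late position $j$ have magnitude at most $T_j\le h^2/2$, so its attention weights are at most $2/W$. It therefore contributes a factor of at most $2w_j/W$ to any route through it.

Sum the products $\prod_{i\in J}(2w_i/W)$ over subsets $J$ of the early span, or of the late span. Over nonempty $J$, the sum is at most $e^{2h}-1\le4h$. Over the $J$ containing a given $j$, it is at most $4w_j/W$.

Consider a route with a nonempty early part $J$ and a first bridge position $m$. Deleting $J$ leaves a shorter route that starts with $0\to m$, so the depth limit still allows it. By (b), the original weight is at most the new weight times

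$$\frac{2\lambda_m}{\pi_{m0}}\prod_{i\in J}\frac{2w_i}W.$$

The original route is determined by $J$ and the new route. The same argument deletes a late part, with the factor $2\lambda_q/\pi_{qm}$ for the last bridge position $m$.

A route that avoids $\mathscr M$ has a nonempty early part and a nonempty late part, and its factor at $q$ is at most $2\lambda_qw_q$. Adding the routes that meet $\mathscr M$ and those that avoid it, we obtain for each early or late $j$

$$w_j'=\frac{\mu_j}{w_j}\le\frac{8u}W+32hg.\tag{6}$$

There are fewer than $2W$ such positions, so

$$1-\kappa\le\sum_j\mu_j\le32h+64Wh^2g.\tag{7}$$

At $t=0$ we have $h\le W^{-2}$ and $y\ge W^{-4}/2$. Hence $g\le2W^2$ and $1-\kappa\le K/W$, so (c) holds strictly.

Apply the same deletions to the routes through one edge, and divide by the attention on that edge. This gives

$$z_{mj}\le\frac{4h}Wz_{m0}\quad(j\text{ early}),\qquad z_{qj}\le\frac{4h}W\sum_{m\in\mathscr M}z_{qm}+\frac{16h^2g}{\lambda_q}\quad(j\text{ late}).\tag{8}$$

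*Step 2: the floor has a small integral.* Let $p\in\mathscr M\cup\{q\}$. At most $b$ of its keys are not outer. By (b), every outer logit is at most $\log(2/R_p)$. The logits sum to zero, so $Z_p\ge(R_p/2)^{(W-b)/b}$ whenever $R_p\ge2$. If $R_p\ge3$, then

$$t\ge T_p=\int Z_p\,dR_p\ge\big((R_p-1)/2\big)^{(W-b)/b}.$$

So $\log R_p\le K\Lambda$ in all cases. Each term of $u$ has the form $z_{pk}R_p'/R_p$. Lemma 3.3(4) and $u\le2$ therefore give

$$\int_0^tu\le K\min(t,\Lambda).\tag{9}$$

*Step 3: the cache grows.* Let $S=\sum_{m\in\mathscr M}w_m^2$. By (c), $\sum_m\mu_m\ge\frac12$, so $1\le S'\le2b$. For $t\le1$, every logit lies in $[-1,1]$. The routes $0\to m\to q$ then give $y\ge e^{-4}W^{-2}\sqrt S$.

Next, $(\log\gamma)'=\|\nabla\log\gamma\|^2$ and $(\log w_q)'=w_q^{-2}$. By Cauchy–Schwarz,

$$(\log y)'\ge\sum_m\frac{\mu_m^2}{w_m^2}\ge\frac{(\sum_m\mu_m)^2}S\ge\frac{S'}{4S}.$$

Using the first bound up to time $1$, and integrating the second from there, we get

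$$y\ge cW^{-2}\phi(t),\qquad g\le\frac K{\phi(t)},\qquad\phi(t)=\begin{cases}W^{-2}+\sqrt t,&t\le1,\\ t^{1/4},&t>1.\end{cases}\tag{10}$$

We now show that $I\le K$. Let $m$ be the leftmost bridge position. All its keys other than the source are outer, so (b) and the floor give $\pi_{m0}\ge1/(2W)$. The route $0\to m\to q$ therefore has share at least $w_mg\,\pi_{qm}/(2\lambda_q)$.

This has two consequences. First, $w_m'\ge g/2$, so $w_m\ge I/2$. Second, $u\ge w_mg/2\ge II'/4$. By (9), $I^2\le K\Lambda$, which is bounded for $t\le e^W$.

For $t\ge e^W$, (10) gives $g\le KWe^{-W/4}\lambda_q$. Also $\int\lambda_q\,dt=\log R_q\le K\Lambda\le KW$. The rest of $I$ is thus at most $KW^2e^{-W/4}\le K$.

*Step 4: the conditions persist.* Integrating (6) gives $h\le W^{-2}+(8/W)\int u+32\int hg$. By Grönwall's inequality, (9) and $I\le K$,

$$h\le K\left(W^{-2}+\frac{\min(t,\Lambda)}W\right).$$

Together with (10), this gives $Wh^2g\le K/W$. For $t\le1$, the bound is $K(W^{-3}+t^2/W)/(W^{-2}+\sqrt t)$. For $t>1$, it is $K\Lambda^2t^{-1/4}/W$, and $\Lambda^2t^{-1/4}$ is bounded. By (7),

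$$h+(1-\kappa)\le K\left(\frac1W+\frac{\log(2+t)}{W^2}\right).\tag{11}$$

Integrate (8) against $dR_p$, using Lemma 3.3(4), $dR_q=\lambda_qR_q\,dt$, and the monotonicity of $h$ and $R_q$. For each pair $p,j$ in (b),

$$\int z_{pj}\,dR_p\le\left(\frac{4bh}W+16h^2I\right)R_p.$$

This includes inert $j$, for which $z_{pj}=0$.

Choose $\delta$ small and then $W$ large. By (11), (a) and (c) hold strictly, and the last integral is at most $R_p/4$. Since the logits start at $0$, Lemma 3.3(1) gives $e^{-\theta_{pj}}\ge3R_p/4$. That is, $\pi_{pj}\le\frac43\lambda_p$, so (b) holds strictly too. The interval is therefore all of $[0,t_1]$.

*Step 5: from the clock to the count.* Since $w_q^2=w_q(0)^2+2t$, (10) gives

$$\gamma\ge cW^{-2}(W^{-4}+t)\quad(t\le1),\qquad\gamma\ge cW^{-2}t^{3/4}\quad(1\le t\le t_1).\tag{12}$$

The level $\gamma^\star$ is thus reached by $t=O(W^{8/3})$. Until then $s(\gamma)\ge s(\gamma^\star)$, so (1) gives $\eta E=O(W^2\log W+W^{8/3})$. This proves (i).

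For every $\gamma>0$ we have $1/(\gamma s(\gamma))\ge e^{\gamma/2}/V$. Integrating (1) over $[t-1,t]$ gives $V\eta E(t)\ge e^{\gamma(t-1)/2}$ for $t\ge2$. With (12), this yields

$$\log(2+t)\le K\big(\log W+\log\log(16+\eta E)\big)\qquad(t\le t_1),$$

the case $t\le2$ being trivial. Substituting into (11) proves (ii) up to $t_1$.

At $t_1$, the same inequality gives $\log\log(16+\eta E)\ge cW^2$. After enlarging $K$, the right side of (ii) is therefore at least $1$ from $t_1$ on. This completes (ii).

Finally, $\kappa>\frac12$ on $[0,t_1]$, and $\gamma(t_1)\ge e^{cW^2}$ by (12). This proves the lower bounds in (iii). ■

### B.5 PROOF OF THEOREM 5.1: THE CACHE IS OVERTAKEN

We follow the insertion of position $1$, which is a key of every bridge position.

*Step 1: position 1 learns to read the source.* Its only live key is $0$. Put $a=\pi_{10}$ and $x_1=w_1a$. Then $\theta_{10}'=\mu_1(1-a)$, and its other logits decrease. So $a$ increases, and $1/a\le1+We^{-\theta_{10}}$. While $a\le\frac12$, we have $\theta_{10}\ge T_1/2\ge(w_1^2-1)/4$. At all times, therefore,

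$$1/a\le f(w_1),\qquad f(w)=2+We^{(1-w^2)/4}.$$

Let $w^\star=12+2\sqrt{\log W}$. Then $\int_0^{w^\star}f\le KW$. Once $w_1\ge w^\star$, we have $f(w_1)\le3$ and hence $x_1\ge4$.

*Step 2: if $m\in\mathscr M$ and $z_{m1}\ge x_1/2$ throughout $[0,t]$, then $T_m(t)\le e^{KW^2}$.* By the floor,

$$w_1'\ge\frac{\mu_m\pi_{m1}z_{m1}}{w_1}\ge\frac a2\,(\log R_m)'.$$

Thus $\log R_m\le2\int_0^{w^\star}f\le KW$ as long as $w_1\le w^\star$.

If $w_1$ reaches $w^\star$, let $R^\star\le e^{KW}$ be the value of $R_m$ at that moment. Afterwards $z_{m1}\ge2$, and Lemma 3.3(4) gives $2(R_m-R^\star)\le R_m$. In either case $R_m\le2e^{KW}$. Lemma 3.3(3) then gives $T_m\le R_m^W\le e^{KW^2}$.

*Step 3: the first time $t_*$ at which $\kappa=\frac12$ is at most $e^{KW^2}$.* Suppose first that $b=1$, with bridge position $m$. The route $0\to1\to m\to q$ is allowed and has share $\kappa\,\pi_{m1}x_1/\pi_{m0}$. Before $t_*$, this gives $z_{m1}\ge x_1/2$. Also $T_m\ge t/2$, so Step 2 proves the claim.

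Now suppose that $H=\infty$. By (2) and (3),

$$y_p'=\sum_k\pi_{pk}x_k'+\frac{\mu_p}{y_p}\sum_k\pi_{pk}^2(x_k-y_p)^2.$$

By induction on $p$, every $y_p$ and $x_p$ is nondecreasing. Fix $m\in\mathscr M$. On the initial interval where $y_m\le2$, we have $z_{m1}\ge x_1/2$. Step 2 bounds $\int\mu_{m0}$ over that interval by $e^{KW^2}$.

Afterwards $z_{m0}=1/y_m\le\frac12$, so $\theta_{m0}'\le-\mu_{m0}$. By Lemma 3.3(2), the range of $\theta_{m0}$ over $[0,t]$ has length at most $W\log R_m\le W\log(1+t)$. Since $\kappa\le\sum_m\mu_{m0}$, every $t<t_*$ satisfies

$$t/2\le b\,e^{KW^2}+bW\log(1+t).$$

This proves the claim.

*Step 4: the count.* There are fewer than $2^b$ cached routes. Each has at most $b+1$ gains, and every gain is at most $\sqrt{1+2t}$. Up to $t_*$, therefore,

$$\tfrac14W^{-6}\le\gamma(0)\le\gamma\le2^{b+1}(1+2t_*)^{(b+1)/2}\le e^{KW^2}.$$

Since $1/s(\gamma)\le2e^\gamma$, (1) gives $\eta E_{1/2}\le8W^6\,t_*\,e^{\gamma(t_*)}\le\exp(e^{KW^2})$. ■

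### B.6 PROOF OF PROPOSITION 5.2

All attention weights equal $1/W$, and the gains still follow (2). Inserting an early position $j$ into a cached route multiplies its weight by $w_j/W$. The new route is allowed because $H\ge b+2$. Hence $\mu_j\ge\kappa w_j/W$, and $w_j\ge t/(2W)$ as long as $\kappa\ge\frac12$.

These new routes are distinct and not cached. So, on the same interval,

$$1\ge\frac{1-\kappa}\kappa\ge\sum_{j\text{ early}}\frac{w_j}W\ge\frac{(W-b)\,t}{2W^2}.$$

For $W\ge2b$, $\kappa$ therefore reaches $\frac12$ by $t=4W$. At that moment all gains are at most $3\sqrt W$, and $\gamma$ is twice the total weight of the cached routes. Thus

$$\gamma\le\frac6{\sqrt W}\left(\Big(1+\frac3{\sqrt W}\Big)^b-1\right)\le\frac KW.\qquad■$$
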